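# Unbiased Losses for Nash Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Nash equilibria of a game can be exactly the minimizers of a loss with an unbiased Monte Carlo estimator. Known unbiased losses on strategy profiles capture only fully mixed equilibria, or the equilibria of a regularized game. We show that the answer depends on the distribution of the batch size. With a fixed batch size, every loss fails on an open set of dominance-solvable $2\times2$ constant-sum games, and on an open set of preference games with a Condorcet winner. With a random batch size, we give a loss that is exact in every finite game, and whose value and gradient have unbiased estimators using a constant expected number of payoff queries. Our main result locates the boundary between these cases. For regular $\omega$, bounded variance and a batch-size tail $e^{-\omega(m)}$ can be achieved together if and only if $\sum_m\sqrt{\omega(m)}\,m^{-3/2}<\infty$. We also give tight fixed-batch bounds for $2\times 2$ games with a payoff margin, and for noiseless games of any size.

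## 1 Introduction

Many learning problems are posed as the search for a Nash equilibrium, including multi-agent training and the alignment of language models to pairwise preferences (Munos et al., 2024). The payoff table is usually too large to enumerate, and its entries may be observable only through noisy matches or comparisons. One would therefore like to write down a loss on strategy profiles, estimate it on a minibatch, and follow the gradient.

Several classical losses vanish exactly at equilibria, such as exploitability and the sum of squared positive regrets (McKelvey, 1998). Each applies a maximum to an expectation, however, so its plug-in estimator is biased. Gemp et al. (2022) reduce this bias by maintaining running estimates of the payoffs.

Gemp, Marris and Piliouras (2024) introduced the first loss for this problem designed to have an unbiased estimator. It sums the squared norms of the players' projected payoff gradients, and can be estimated by multiplying two independent samples. It vanishes at fully mixed equilibria, but generally not when some action goes unplayed. To treat general games they add an entropy bonus, so that the zeros become approximate equilibria. Meng et al. (2025) reduce the variance of this approach. These works leave open whether a loss can be both unbiased and exact.

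We settle this question in Section 3. No fixed batch size suffices, even if the loss is only asked to find the unique pure equilibrium of almost every dominance-solvable game. A random batch size of constant mean does suffice, for all equilibria of all finite games. Theorem 1 determines how random the batch size must be. For instance, a tail of order $\exp(-m/\log^a m)$ is attainable with bounded variance exactly when $a>2$. Geometric and Poisson batch sizes are thus no more capable than fixed ones.

The lower bound uses the fact that the mean of a fixed-batch statistic is a polynomial in the sampling distribution. Bickel and Lehmann (1969) used this fact to rule out unbiased estimators, as did Bińkowski et al. (2018, Theorem 3) for integral probability metrics. Those arguments concern a given functional. Here we must exclude every functional with the right minimizers, and allow unbounded, adaptive sampling.

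Section 4 then measures what fixed batches can still do, when payoffs are either well separated or free of noise.

## 2 Games, losses and estimators

We first fix notation, and then review the techniques closest to ours.

### 2.1 Equilibria and exact losses

A game has $n\ge2$ players. Player $i$ has $k_i\ge2$ actions, and $d=\sum_i k_i$. Payoffs $u_i$ lie in $[0,1]$ and are extended multilinearly to mixed profiles $x$. The *regret* for action $a$ and the *exploitability* of $x$ are
$$r_{ia}(x)=u_i(a,x_{-i})-u_i(x)\in[-1,1],\qquad \operatorname{expl}(x)=\max_{i,a}r_{ia}(x)\ge 0 .$$
A profile is a Nash equilibrium when its exploitability is zero.

By a *class* we mean one of the following, with the numbers of players and actions fixed:

- all games;
- two-player *constant-sum* games, where $u_2=1-u_1$;
- *preference games* on $k\ge3$ alternatives, which are constant-sum games with $u_1(a,b)+u_1(b,a)=1$.

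In the last class, $u_1(a,b)$ is the probability that $a$ is preferred to $b$. Each class carries the topology and Lebesgue measure of its affine hull.

A *loss* assigns a number $L_u(x)$ to each game and profile. It is *exact* if, in every game of the class, its global minimizers are precisely the Nash equilibria.

Our lower bound needs only a much weaker requirement. In the first two classes, call a game *easy* if iteratively removing actions strictly dominated by other pure actions leaves a single profile. Call a preference game *easy* if it has a Condorcet winner, an alternative preferred to each other one with probability above $1/2$. An easy game has a unique equilibrium, which is pure and strict. All nearby games in the class are easy with the same equilibrium.

### 2.2 Estimators and batch sizes

A *simulator* for $u$ takes a pure profile $b$ and returns a fresh random vector in $[0,1]^n$ with mean $u(b)$. The *noiseless* simulator returns $u(b)$ itself. The *Bernoulli* simulator flips an independent coin for each player, except that in the two constant-sum classes it flips one coin $B$ and returns $(B,1-B)$.

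An *estimator* is a measurable randomized procedure that receives $x$, queries the simulator adaptively, and returns a value $T$ after an almost surely finite number $N$ of queries. We call $N$ the *batch size*. The estimator is *unbiased* for $L$ if $\mathbb E T=L_u(x)$ for every game, profile and simulator. Unbiased estimators of $\nabla_xL_u(x)$ are defined in the same way.

**Definition 1.** A *rate* is a function $\omega:\{1,2,\dots\}\to(0,\infty)$ such that $\omega(m)/\sqrt m$ is nondecreasing. An estimator has *tail rate* $\omega$ if there is a constant $C$ such that
$$\mathbb E\|T\|^2\le C\qquad\text{and}\qquad \Pr(N>m)\le Ce^{-\omega(m)}\quad\text{for all }m,$$
uniformly over games in the class, profiles and simulators.

Some moment condition is needed here. Given any integrable estimator, we can draw an independent unbounded cutoff $R$, return $0$ if more than $R$ queries would be needed, and otherwise divide the output by $\Pr(R\ge m)$ evaluated at $m=N$. This preserves the mean and makes the tail as thin as we like.

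### 2.3 Other related work

Random batch sizes are a standard way to debias smooth functions of a mean (Blanchet and Glynn, 2015). Their multilevel method could also be used to obtain part (a) of Theorem 2 below. For the simulation of one coin from another, exponential tails correspond to analytic functions (Nacu and Peres, 2005), and polynomial tails to Hölder functions (Holtz et al., 2011). Our threshold lies between these regimes, at the boundary of quasi-analyticity. To attain it we combine the Poisson estimator (see Beskos et al., 2006) with the infinite convolutions of Ingham (1934).

Our sign obstruction is related to the theorem that an intersection of two halfspaces has unbounded threshold degree (Minsky and Papert, 1969; Sherstov, 2013). For preference games and a single query, it also parallels the incompatibility of Condorcet's principle with reinforcement (Young and Levenglick, 1978).

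## 3 Batch size and exactness

Our main result gives a single criterion for both a very strong and a very weak notion of success.

**Theorem 1.** *Fix a class of games and a rate $\omega$. The following are equivalent.*

1. *The rate satisfies*
$$\sum_{m\ge1}\frac{\sqrt{\omega(m)}}{m^{3/2}}<\infty. \tag{1}$$
2. *Some exact loss, continuously differentiable in $x$, has unbiased estimators of both its value and its gradient with tail rate $\omega$.*
3. *Some loss has the equilibrium as its unique minimizer in almost every easy game, and has an unbiased estimator with tail rate $\omega$, either of its value or (if it is continuously differentiable in $x$) of its gradient.*

**Example.** For $a>0$, the rate $\omega(m)=m/(2a+\log m)^a$ satisfies (1) exactly when $a>2$. A linear rate does not satisfy (1).

Statement 2 clearly implies statement 3. The other implications follow from the next two theorems. For a bounded random variable $S\ge0$, define
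$$L^S_u(x)=\frac1d\sum_{i,a}\varphi\big(r_{ia}(x)\big),\qquad \varphi(r)=\mathbb E\,(r-S)_+^3. \tag{2}$$

**Theorem 2.** *The following hold in all finite games.*

*(a) The loss $L^0$ is exact, and $\operatorname{expl}(x)^3/d\le L^0_u(x)\le\operatorname{expl}(x)^3$. Its value and gradient have unbiased estimators $T$ and $G$ with*
$$\mathbb E N\le C,\qquad \mathbb E T^2\le C,\qquad \mathbb E\|G\|_2^2\le Cd^2,$$
*for an absolute constant $C$.*

*(b) If $\omega$ satisfies (1), there is an $S$ for which $L^S$ is exact and has unbiased estimators obeying these three bounds and $\Pr(N>m)\le Ce^{-\omega(m)}$. Both $S$ and $C$ depend only on $\omega$.*

The proof is in Appendix B. The batch size does not depend on the number of players or actions. We make no claim that the global minimum is easy to find in general, since computing an equilibrium is PPAD-hard (Daskalakis et al., 2009). In a preference game, though, the regrets at a symmetric profile $(\pi,\pi)$ are affine in $\pi$, so (2) is a convex function of the policy.

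**Theorem 3.** *Fix a class and an integrable estimator $T$, and let $L_u(x)=\mathbb E T$ under the Bernoulli simulator. Suppose that either $N$ is bounded, or $T$ has a tail rate $\omega$ for which (1) fails. Then there is a nonempty open set of easy games in which some pure profile other than the equilibrium has loss no larger than that of the equilibrium.*

The proof is in Appendix A. It assumes nothing about how the estimator depends on $x$. Since $L$ is simply defined as the mean of $T$, the theorem also covers the expected minibatch objective of any biased estimator.

Gradient estimators reduce to this case by integration along a path, as in Bińkowski et al. (2018, Theorem 4). Let $G$ be unbiased for $\nabla L_u$, fix a profile $x_0$, and draw $t$ uniformly from $[0,1]$. Then $\langle G(x_0+t(x-x_0)),\,x-x_0\rangle$ is unbiased for $L_u(x)-L_u(x_0)$, with the same tail rate. This completes the deduction of Theorem 1.

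Thin tails have a cost. Under any rate $\omega$, no exact loss can satisfy a bound $L_u(x)-\min L_u\ge c\operatorname{expl}(x)^p$ with constants $c,p>0$ (Appendix A.1). The guarantees in parts (a) and (b) of Theorem 2 therefore cannot be combined.

These lower bounds concern losses of the profile alone, the setting of Gemp et al. (2024). If we also train a slack variable $s_{ia}\ge0$ for each action, then $\sum_{i,a}(r_{ia}(x)+s_{ia})^2$ has a fixed-batch unbiased estimator. Theorem 3 shows that no choice of loss removes the need for additional variables while keeping both exactness and a fixed batch.

## 4 Fixed batches

**Separated payoffs.** Say that a game has *margin* $\gamma$ if every unilateral switch between pure actions changes the switching player's payoff by at least $\gamma$. A fixed batch can be exact on such easy games, and the required size grows slowly.

**Theorem 4.** *Let $m(\gamma)$ be the least $m$ for which some loss has an unbiased estimator with $N\le m$, and has the equilibrium as its unique minimizer in every easy $2\times2$ game of margin $\gamma$. Then $m(\gamma)=\Theta(\log(1/\gamma))$ as $\gamma\to0$.*

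**Noiseless payoffs.** Without noise, an estimator can read the whole table, so some fixed batch always suffices. It must, however, be exponentially large in the number of players.

**Theorem 5.** *Consider the class of all games, with only the noiseless simulator, and let $K=\max_i\prod_{j\ne i}k_j$. The least $m$ for which some exact loss has an unbiased estimator with $N\le m$ lies between $K-1$ and $2K$.*

With $k$ actions per player, a fixed batch thus needs $\Theta(k^{n-1})$ queries, while Theorem 2 uses $O(1)$ in expectation. Both results of this section are proved in Appendix C.

## A Proof of the lower bound

Appendix A.1 derives Theorem 3 from two lemmas. The first, proved in Appendix A.2, says that a smooth loss which ranks easy equilibria correctly must be degenerate at the constant game. The second, proved in Appendix A.3, says that thin tails spread this degeneracy to a whole neighborhood.

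### A.1 Main argument

We identify a game with its centered table $g=u-\frac12$. For each class these tables span a linear space $\mathcal W$. Let $\|\cdot\|$ be the maximum norm, and put $\Omega=\{g\in\mathcal W:\|g\|<1/8\}$. A smooth function is *flat* if its Taylor series at $0$ vanishes.

We use three pure profiles, with indices taken modulo 3. For preference games, $v_i=(i,i)$. For the other classes,
$$v_1=(2,1),\qquad v_2=(1,1),\qquad v_3=(1,2),$$
with any further players taking action 1. Let $U_i\subset\Omega$ be the open set of easy games with equilibrium $v_i$.

**Lemma 1.** *Each $U_i$ is nonempty. Suppose that $\Delta_1,\Delta_2,\Delta_3\in C^\infty(\Omega)$ sum to zero, and that $\Delta_i\ge0$ on $U_i$ and $\Delta_i\le0$ on $U_{i+1}$. Then some $\Delta_i$ is flat.*

**Lemma 2.** *Fix a profile and an integrable estimator, and let $f(g)=\mathbb E_gT$ under the Bernoulli simulator. If $N$ is bounded, then $f$ is a polynomial. If $T$ has tail rate $\omega$, then $f\in C^\infty(\Omega)$. If in addition (1) fails, then the only flat linear combination of such functions is identically zero on $\Omega$.*

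*Proof of Theorem 3.* Let $\Delta_i(g)=L_g(v_{i+1})-L_g(v_i)$. These functions are smooth by Lemma 2, and they sum to zero.

If some $\Delta_i$ is negative at a point of $U_i$, or positive at a point of $U_{i+1}$, then a neighborhood of that point is the required open set. Otherwise Lemma 1 gives a flat $\Delta_i$, which vanishes on $\Omega$ by Lemma 2. Then $v_{i+1}$ has the same loss as the equilibrium throughout $U_i$. ∎

The lemmas also prove the claim about power bounds in Section 3. Suppose an exact loss with an unbiased estimator of some tail rate satisfies $L_u(x)-\min L_u\ge c\operatorname{expl}(x)^p$. For $g\in U_i$, the exploitability of $v_{i+1}$ in the game $\varepsilon g$ is a positive multiple of $\varepsilon$. Hence $\Delta_i(\varepsilon g)\ge c'\varepsilon^p$ for some $c'>0$. No $\Delta_i$ is flat, contradicting Lemma 1.

### A.2 The sign obstruction

Define three sets of sign patterns,
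$$\Sigma_i=\{\sigma\in\{\pm1\}^3:\ \sigma_i=1,\ \sigma_{i-1}=-1\}.$$

**Parity rule.** *If $c\,\sigma_1^{\alpha_1}\sigma_2^{\alpha_2}\sigma_3^{\alpha_3}$ is positive on $\Sigma_i$ and negative on $\Sigma_{i+1}$, then $\alpha_i$ is odd and the other two exponents are even.*

Indeed, $\sigma_{i+1}$ is free on $\Sigma_i$, so $\alpha_{i+1}$ is even. Likewise $\sigma_{i+2}$ is free on $\Sigma_{i+1}$, so $\alpha_{i+2}$ is even. The monomial is not constant, so $\alpha_i$ is odd.

*Proof of Lemma 1.* We first construct games $t_1E_1+t_2E_2+t_3E_3$ that are easy with equilibrium $v_i$ whenever $\operatorname{sign}(t)\in\Sigma_i$ and $|t_3|>\max(|t_1|,|t_2|)$.

For three alternatives, set $g_1(1,2)=t_1$, $g_1(2,3)=t_2$ and $g_1(3,1)=t_3$. Alternative $i$ is the Condorcet winner when $t_i>0>t_{i-1}$, as required.

For $2\times2$ games, set
$$g_1=-g_2=\begin{pmatrix}0&t_2\\ t_1&-t_3\end{pmatrix}. \tag{3}$$
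The dominant actions and best responses are as follows.

| Signs | Dominant action | Best response | Equilibrium |
|---|---|---|---|
| $t_1>0>t_3$ | row 2 | column 1 | $v_1$ |
| $t_2>0>t_1$, $t_3>0$ | row 1 | column 1 | $v_2$ |
| $t_2>0>t_1$, $t_3<0$ | column 1 | row 1 | $v_2$ |
| $t_3>0>t_2$ | column 2 | row 1 | $v_3$ |

For larger formats, extend $E_1,E_2,E_3$ by zero, with any further players taking action 1 in the block above. Call the actions not used in this block *extra*. Define $E_0\in\mathcal W$ by charging each player $1$ for an extra action, and in the two constant-sum classes paying that amount to the opponent. If there are no extra actions, omit $E_0$.

Complete these vectors to a basis of $\mathcal W$ with $E_4,E_5,\dots$. Choose weights
$$0<\theta_0<\theta_3<\theta_1<\theta_2<\theta_4<\theta_5<\cdots$$
that are linearly independent over $\mathbb Q$, and consider the curves
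$$g_\sigma(\varepsilon)=\sum_{j\in\{1,2,3\}}\sigma_j\varepsilon^{\theta_j}E_j+\sum_{j\notin\{1,2,3\}}\varepsilon^{\theta_j}E_j .$$
For small $\varepsilon>0$, the $E_0$ term makes every extra action strictly dominated. The terms $E_4,E_5,\dots$ are too small to change any of the strict comparisons used above. Hence $g_\sigma(\varepsilon)\in U_i$ for $\sigma\in\Sigma_i$ and all small $\varepsilon$. In particular, $U_i$ is nonempty.

Now suppose that no $\Delta_i$ is flat. Expand each in the coordinates $t$ of this basis, and give the monomial $t^\alpha$ the weight $\theta\cdot\alpha$. Distinct monomials have distinct weights, and only finitely many lie below any given weight. Thus the Taylor series of $\Delta_i$ has a unique nonzero term $c\,t^\alpha$ of least weight, and Taylor's theorem gives
$$\Delta_i(g_\sigma(\varepsilon))=c\,\sigma_1^{\alpha_1}\sigma_2^{\alpha_2}\sigma_3^{\alpha_3}\,\varepsilon^{\theta\cdot\alpha}\,(1+o(1)).$$

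By the parity rule, $\alpha_i$ is the only odd exponent among $\alpha_1,\alpha_2,\alpha_3$. The three leading monomials are therefore distinct. The one of least weight occurs in only one of the three series, which contradicts $\Delta_1+\Delta_2+\Delta_3=0$. ∎

### A.3 Thin tails and quasi-analyticity

For $\ell\ge0$, let $m_\ell=\min\{m:\omega(m)\ge2^\ell\}$. Since $\omega(4m)\ge2\omega(m)$, we have $m_\ell\le m_{\ell+1}\le4m_\ell$.

We have $m_\ell^{-1/2}\asymp\sum_{m\ge m_\ell}m^{-3/2}$. Also $\sum_{\ell:\,2^\ell\le\omega(m)}2^{\ell/2}\asymp\sqrt{\omega(m)}$ whenever $\omega(m)\ge1$. Exchanging the order of summation then shows that
$$\text{(1) holds}\iff\sum_{\ell\ge0}\sqrt{2^\ell/m_\ell}<\infty. \tag{4}$$

We use the Denjoy–Carleman theorem in the following form (Hörmander, 1990, Theorem 1.3.8). Let $b_j>0$ be nondecreasing with $\sum_j1/b_j=\infty$, and let $F$ be smooth on an interval with $|F^{(j)}|\le(Cb_j)^j$ for all $j\ge1$. If $F$ and all its derivatives vanish at one point, then $F\equiv0$.

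*Proof of Lemma 2.* A run sees at most $nN$ coins. Let the $j$th coin belong to entry $e_j$ of the table, and have outcome $s_j\in\{\pm1\}$. The likelihood ratio of the run with respect to $g=0$ is
$$\Lambda(g)=\prod_j(1+2s_jg_{e_j}).$$
So $\mathbb E_g[T;N\le m]=\mathbb E_0[T\Lambda(g);N\le m]$ is a polynomial in $g$ for each $m$. This proves the first claim.

Now let $T$ have tail rate $\omega$, and write
$$f(g)=\mathbb E_g[T;N\le m_0]+\sum_{\ell\ge0}f_\ell(g),\qquad f_\ell(g)=\mathbb E_g[T;\,m_\ell<N\le m_{\ell+1}].$$
Each $f_\ell$ is a polynomial, and so extends to complex arguments. For real $g,h\in\mathcal W$ with $\|g\|\le1/4$,
$$|1+2s(g_e+\mathrm ih_e)|^2\le(1+2sg_e)^2(1+16h_e^2).$$
Hence $|\Lambda(g+\mathrm ih)|\le\Lambda(g)\exp(8nN\|h\|^2)$. By Cauchy–Schwarz, $\mathbb E_g[|T|;N>m_\ell]\le Ce^{-2^\ell/2}$, and therefore
$$|f_\ell(g+\mathrm ih)|\le C\exp\big(-2^\ell/2+8n\,m_{\ell+1}\|h\|^2\big). \tag{5}$$

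Fix $j\ge1$, a point $g\in\Omega$, and a direction $w\in\mathcal W$ with $\|w\|\le1$. Put
$$\kappa=\lceil\log_2j\rceil,\qquad \rho_j=\tfrac18\min\Big\{1,\sqrt{j/m_{\kappa+1}}\Big\},\qquad a_\ell=2^{(\ell-\kappa)_+}.$$
Apply Cauchy's estimate to $z\mapsto f_\ell(g+zw)$ on the circle of radius $\rho_j/a_\ell$. Since $m_{\ell+1}\le a_\ell^2m_{\kappa+1}$, the bound (5) gives
$$|\partial_w^jf_\ell(g)|\le C\,j!\,(a_\ell/\rho_j)^j\,e^{-2^\ell/2+nj/8}.$$

For $\ell>\kappa$ we have $2^\ell\ge a_\ell j$, so
$$a_\ell^j\,e^{-2^\ell/4}\le\big(a_\ell e^{-a_\ell/4}\big)^j\le2^j .$$
The bound $a_\ell^je^{-2^\ell/4}\le 2^j$ is trivial for $\ell\le\kappa$. The remaining factor $e^{-2^\ell/4}$ is summable in $\ell$. Thus the series of directional derivatives of every order converges uniformly on $\Omega$. By polarization so does the series of each mixed derivative, and $f\in C^\infty(\Omega)$.

Including the initial polynomial term, we obtain
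$$|\partial_w^jf(g)|\le(C'b_j)^j,\qquad b_j=j/\rho_j=8\max\big\{j,\sqrt{j\,m_{\kappa+1}}\big\},$$
with $C'$ independent of $j$, $g$ and $w$. A linear combination of such functions obeys a bound of the same form.

The sequence $b_j$ is nondecreasing. If (1) fails, then (4) gives
$$\sum_{\kappa\ge0}\frac{2^\kappa}{b_{2^\kappa}}=\frac18\sum_{\kappa\ge0}\min\Big\{1,\sqrt{2^\kappa/m_{\kappa+1}}\Big\}=\infty,$$
so $\sum_j1/b_j=\infty$ by Cauchy condensation. Applying the Denjoy–Carleman theorem on each line through the origin proves the last claim. ∎

## B Construction of exact losses

We first prove Theorem 2 from a lemma on estimating functions of a mean, and then establish the lemma.

### B.1 Main argument

**Lemma 3.** *Let $\psi(r)=\int e^{\mathrm i\xi r}\hat\psi(\xi)\,d\xi$ be real-valued, with $\hat\psi$ integrable. Choose $0=\xi_{-1}<\xi_0<\xi_1<\cdots\to\infty$, numbers $\lambda_\ell>0$, and probabilities $p_\ell>0$ summing to one. Put $w_\ell=\int_{\xi_{\ell-1}\le|\xi|<\xi_\ell}|\hat\psi|$, and suppose that*
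$$V=\sum_{\ell\ge0}\frac{w_\ell^2}{p_\ell}\exp(\xi_\ell^2/\lambda_\ell)<\infty .$$
*Given i.i.d. samples in $[-1,1]$ with mean $r$, there is an unbiased estimator of $\psi(r)$ with second moment at most $V$. It draws a level $\ell\sim p$ and uses $J\sim\operatorname{Poisson}(\lambda_\ell)$ samples.*

*Proof of Theorem 2.* If $\Pr(S<r)>0$ for every $r>0$, then $\varphi$ is zero on $[-1,0]$ and positive on $(0,1]$. Every finite game has an equilibrium, so $L^S$ is then exact. The two-sided bound for $L^0$ follows directly from (2).

**Reduction to one regret.** Draw $(i,a)$ uniformly. To sample its regret, draw $b\sim x$, query both $(a,b_{-i})$ and $b$, and subtract the payoffs of player $i$. The result lies in $[-1,1]$ and has mean $r_{ia}(x)$. An unbiased estimator of $\varphi(r_{ia}(x))$ from such samples is unbiased for $L^S_u(x)$.

For the gradient, also draw a coordinate $(j,c)$ uniformly. We have
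$$\frac{\partial r_{ia}}{\partial x_{jc}}=\begin{cases}u_i(a,c,x_{-ij})-u_i(c,x_{-j}),&j\ne i,\\-u_i(c,x_{-i}),&j=i.\end{cases}$$
At most two fresh queries give an unbiased estimate $H\in[-1,1]$ of this derivative. Let $T'$ be a conditionally independent unbiased estimate of $\varphi'(r_{ia}(x))$, and let $\mathbf e_{jc}$ be the coordinate vector. Then $G=d\,T'H\,\mathbf e_{jc}$ is unbiased for the gradient, and $\|G\|_2\le d|T'|$.

It therefore suffices to apply Lemma 3 to $\varphi$ and $\varphi'$, noting that $N\le2J+2$.

**Fourier representation.** Let $Z$ be the sum of four independent uniform variables on $[0,1]$, independent of $S$. The density of $Z$ is $r_+^3/6$ for $r\le1$. So on $[-1,1]$, the function $\varphi$ agrees with six times the density of $Z+S$.

A uniform variable of width $a$ has characteristic function bounded by $\min\{1,2/(a|\xi|)\}$. By Fourier inversion, $\varphi$ and $\varphi'$ both have the form required by Lemma 3 on $[-1,1]$, with
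$$|\hat\psi(\xi)|\le C(1+|\xi|)^{-3}\,\big|\mathbb E e^{-\mathrm i\xi S}\big|. \tag{6}$$

**Part (a).** Take $S=0$, $\xi_\ell=2^\ell$, $\lambda_\ell=4^\ell$ and $p_\ell\propto8^{-\ell}$. By (6), $w_\ell\le C4^{-\ell}$. Both $V$ and $\mathbb E J=\sum_\ell p_\ell\lambda_\ell$ are then bounded by a constant times $\sum_\ell2^{-\ell}$.

**Part (b).** With $m_\ell$ as in Appendix A.3, take
$$\xi_\ell=\sqrt{2^\ell m_\ell},\qquad\lambda_\ell=m_\ell/8,\qquad p_\ell\propto e^{-2^\ell}.$$
Let $S$ be a sum of independent variables consisting, for each $\ell\ge0$, of $10\cdot2^\ell$ uniform variables on $[0,2e/\xi_\ell]$. Their widths sum to $20e\sum_\ell\sqrt{2^\ell/m_\ell}$, which is finite by (4). So $S$ is bounded.

For any $r>0$, all but finitely many of the summands have total width below $r/2$. The others sum to less than $r/2$ with positive probability. Hence $\Pr(S<r)>0$, and $L^S$ is exact.

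For $|\xi|\ge\xi_\ell$, the summands of level $\ell$ give $|\mathbb Ee^{-\mathrm i\xi S}|\le e^{-10\cdot2^\ell}$. By (6), $w_\ell\le Ce^{-5\cdot2^\ell}$. Since $\xi_\ell^2/\lambda_\ell=8\cdot2^\ell$,
$$V\le C\sum_\ell e^{(-10+1+8)2^\ell}<\infty .$$

It remains to bound the tail. Let $m_\ell\le m<m_{\ell+1}$, so that $\omega(m)<2^{\ell+1}$. The chosen level exceeds $\ell$ with probability at most $Ce^{-2^{\ell+1}}\le Ce^{-\omega(m)}$. At any level up to $\ell$, the variable $J$ is Poisson with mean at most $m/8$. Conditionally on such a level,
$$\Pr(2J+2>m)\le e^{1-m/2}\,\mathbb Ee^J\le e^{1-m/2+(e-1)m/8}\le e^{1-m/4}.$$
Moreover $\omega(m)=o(m)$, because $\sqrt{\omega(m)/m}$ is at most the tail of the series (1) starting at $m$. So this term is also at most $Ce^{-\omega(m)}$. The finitely many $m<m_0$ are absorbed into $C$. Summing the tail bound gives $\mathbb EN\le C$. ∎

### B.2 Estimating a function of a mean

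*Proof of Lemma 3.* Draw $\ell\sim p$ and $J\sim\operatorname{Poisson}(\lambda_\ell)$, and take samples $Y_1,\dots,Y_J$. If $w_\ell=0$, return $0$. Otherwise draw $\xi$ from the density $|\hat\psi|/w_\ell$ on the $\ell$th band, and return the real part of
$$\frac{w_\ell}{p_\ell}\,\frac{\hat\psi(\xi)}{|\hat\psi(\xi)|}\,\prod_{j=1}^J\Big(1+\frac{\mathrm i\xi Y_j}{\lambda_\ell}\Big).$$
Given $\ell$ and $\xi$, the product has mean $\mathbb E(1+\mathrm i\xi r/\lambda_\ell)^J=e^{\mathrm i\xi r}$. Its squared modulus has mean at most $\mathbb E(1+\xi^2/\lambda_\ell^2)^J=e^{\xi^2/\lambda_\ell}$. The second moment of the output is therefore at most $V$. Fubini's theorem then gives its mean as $\int e^{\mathrm i\xi r}\hat\psi(\xi)\,d\xi=\psi(r)$. ∎

## C Bounds for fixed batches

### C.1 Separated payoffs

*Proof of Theorem 4.* **Lower bound.** Suppose that $m\ge1$ queries suffice for some $\gamma\le e^{-2R-2}$, where $R=240m+1$. Consider the games (3) with one coin per query. As in Lemma 2, the differences $\Delta_i(t)$ are polynomials of degree at most $m$.

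Let $y_j=\log|t_j|$ range over the box
$$y_1,y_2\in[-2R-2,\,-R-2],\qquad y_3\in[-R-1,\,-1].$$
All these games have margin $\gamma$, and $|t_3|>\max(|t_1|,|t_2|)$. Thus $\Delta_i>0$ for sign patterns in $\Sigma_i$, and $\Delta_i<0$ for those in $\Sigma_{i+1}$.

We will find a $y$ at which each $\Delta_i$ is dominated by a single term. Place in the box a grid of $q^3$ cubes of side $6$, where $q=40m$. After a generic shift, each $\Delta_i$ has a unique term of largest absolute value at every grid vertex. Call a grid edge *bad* if, for some $i$, this term differs at its two ends.

Along a grid line in direction $j$, every change of largest term strictly increases the exponent of $t_j$. So each line has at most $3m$ bad edges. There are $3(q+1)^2$ lines, and each edge belongs to at most four cubes. At most $36m(q+1)^2<q^3$ cubes therefore have a bad edge.

Let $y$ be the center of a cube with no bad edge. For a given $\Delta_i$, let $c_\alpha t^\alpha$ be the term that is largest at all eight vertices. To compare it with another term $c_\beta t^\beta$, use the vertex farthest in the direction $\beta-\alpha$. This gives, at the center,
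$$|c_\beta t^\beta|\le e^{-3\|\beta-\alpha\|_1}|c_\alpha t^\alpha| .$$
These factors sum over $\beta\ne\alpha$ to at most $\big(\frac{1+e^{-3}}{1-e^{-3}}\big)^3-1<1$. So $c_\alpha t^\alpha$ determines the sign of $\Delta_i$ for every sign pattern at these magnitudes.

By the parity rule, the three dominant monomials are distinct. Take the dominant term of largest absolute value. The matching terms in the other two polynomials are each at most $e^{-3}$ times as large, so they cannot cancel it. This contradicts $\sum_i\Delta_i=0$. Hence $m(\gamma)>(\log(1/\gamma)-4)/480$.

**Upper bound.** We use the rational approximation of the sign function from Newman (1964) and Beigel et al. (1995). Let $M=\lceil\log_2(1/\gamma)\rceil$, and put
$$h(t)=\prod_{j=0}^M(t+2^{-j})^2,\qquad s(t)=\frac{h(t)}{h(t)+h(-t)}.$$
For $t\in[\gamma,1]$, some $j\le M$ satisfies $2^{-j}\le t\le2^{1-j}$, which gives $h(-t)\le h(t)/9$. Thus $s(t)\ge0.9$ and $0\le s(-t)\le0.1$.

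Let $\delta_i(v)$ be player $i$'s gain from switching action at the pure profile $v$. Up to sign there are four such gains $\delta$. Let $Q$ be the product of $h(\delta)+h(-\delta)$ over these four, which is positive on games of margin $\gamma$. Then
$$P_v=Q\,\big(s(\delta_1(v))+s(\delta_2(v))\big)$$
is a polynomial in the payoffs of degree at most $8(M+1)$. In an easy game of margin $\gamma$, it is at most $0.2Q$ at the equilibrium and at least $0.9Q$ at every other pure profile.

The equilibrium is therefore the unique minimizer of $L_u(x)=\mathbb E_{v\sim x}P_v$. To estimate this polynomial without bias, choose one of its monomials at random, multiply independent observations of its factors, and reweight. This takes at most $8(M+1)$ queries. ∎

### C.2 Noiseless payoffs

*Proof of Theorem 5.* For the upper bound, draw $(i,a)$ uniformly and $b\sim x_i$. Compute $\big(u_i(a,x_{-i})-u_i(b,x_{-i})\big)_+$ exactly, using at most $2K$ queries. The mean of this estimator is nonnegative. It vanishes exactly when every action played is a best response.

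For the lower bound, suppose that the opponents of player 1 have $K$ pure profiles, and give these opponents constant payoffs. Fix one of their profiles $b^*$. For bits $z_b$, indexed by $b\ne b^*$, set
$$u_1(1,\cdot)=\frac{K-2}{K},\qquad u_1(2,b)=z_b,\qquad u_1(2,b^*)=0,$$
and let any other actions of player 1 pay $0$.

The pure profile $x'=(1,b^*)$ is always an equilibrium. Let $x$ be the profile in which player 1 takes action 1 and the others mix uniformly. It is an equilibrium unless all $K-1$ bits equal $1$. For an exact loss, it follows that
$$L_z(x)-L_z(x')=c\prod_{b\ne b^*}z_b\qquad\text{for some }c>0 .$$
Each query reveals at most one bit. The mean of an estimator with $N\le m$ is therefore a multilinear polynomial in $z$ of degree at most $m$. Since multilinear representations on $\{0,1\}^{K-1}$ are unique, $m\ge K-1$. ∎
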